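\documentclass[11pt]{article}
\usepackage[paper=a4paper,textwidth=162mm,textheight=238mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\def\A{\mathbb{A}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Ec{\mathcal{E}}
\def\Ic{\mathcal{I}}
\def\eps{\varepsilon}
\def\ind#1{\mathbf{1}_{\{#1\}}}

\title{Regulating preemptive investment by random handicaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator may license one of $N$ firms to undertake a project whose value follows a geometric Brownian motion. Sunk costs are private and at least equal to the initial value of the project. The regulator can commit, cannot use transfers, and cares about the total value of the firms. We construct a regulator that publishes a random handicap for each firm and then holds a tender on investment deadlines. Truthful bidding is dominant and, for every profile of costs, the expected total value is exactly $1/m_N$ times the first best. Here $m_N$ is the expected maximum of $N$ independent copies of an explicit random series. This is the best worst-case fraction among regulators that name the licensee at the outset and are truthful whatever the firms' attitude to unhedgeable risk, even if costs are i.i.d.\ with a known law. Unrestricted regulators facing risk-neutral firms improve the worst case by a factor of at most $e/2$, and by a factor tending to one as $N\to\infty$. If $\beta>1$ is the usual option exponent, then in both classes, as $N\to\infty$, the best worst-case fraction tends to one if and only if $(\beta-1)\log N\to0$.
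\end{abstract}

\section{Introduction}

Real option games describe what competition does to the value of waiting, and their best known conclusion is negative. Two similar firms that can each seize a project move earlier and earlier, until leading pays no more than following. This is the rent equalization principle of Fudenberg and Tirole \cite{FT}, anticipated by Barzel \cite{Barzel} and carried over to stochastic demand by Smets \cite{Smets} and Grenadier \cite{Grenadier}. If the market has room for one firm only, the whole value of the option is lost. Much is now known about the equilibria of such races: see \cite{GLL,RS,CO} for their construction, \cite{PK,Steg} for unequal costs and \cite{LP} for private costs.

Many of these projects need a permit, which is how Grenadier \cite{Grenadier} justified settling ties with a coin. Nguyen Huu \cite{NH} turned the coin into a random regulator that accepts one firm, the other, both or neither with given probabilities. In that model a refused firm applies again at once. The regulator therefore matters only for ties, and a race that starts below the preemption threshold dissipates the same rents as without it. The paper closes by proposing that firms be allowed to influence the probabilities and that the regulator be made a player. We take up the question behind this proposal. \emph{How much of the option value can be saved by an authority that issues permits but cannot sell them, and how should it randomize?}

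The situation is as follows. There are $N$ firms and one project, whose value is a geometric Brownian motion with option exponent $\beta>1$. Each firm knows its own sunk cost, and none would gain by investing immediately. The regulator does not know the costs. It commits to a procedure deciding who may invest and when, and it cares about the total value of the firms, which is what preemption destroys. A free race selects a cheap firm but may leave nothing. A fair lottery preserves the option but may keep only a fraction $1/N$ of the first best.

The regulator we construct draws a handicap for each firm and publishes the draw. It awards the permit to the best handicapped bid, with an investment deadline set by the second best. Its performance depends on the random variable
\begin{equation}\label{eq:intro}
Z=\Big(1-\frac1\beta\Big)^{\beta}\sum_{n\ge1}\xi_n\prod_{l<n}\Big(1-\frac{U_l}{\beta}\Big)^{\beta-1},
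\end{equation}
where the $\xi_n$ are standard exponential, the $U_l$ are uniform on $[0,1]$, and all are independent. Let $m_N$ be the expected maximum of $N$ independent copies of $Z$. We prove the following.
\begin{itemize}
\item Truthful bidding is dominant, and for \emph{every} profile of costs the firms keep in expectation exactly the fraction $1/m_N$ of the first best. The same holds when several non-interacting projects can be licensed under an arbitrary compatibility constraint (Theorem \ref{th:main}).
\item For a single permit, $1/m_N$ is the exact worst-case optimum, for all $N$ and $\beta$, among regulators that name the licensee at the outset and are truthful whatever the firms' attitude to unhedgeable risk. Knowing that costs are i.i.d.\ with a given law does not improve the worst case (Theorem \ref{th:main}).
\item For a single permit and risk-neutral firms, dropping both restrictions improves the worst case by a factor of at most $e/2$. The factor tends to one as $N\to\infty$, uniformly in $\beta$, and as $\beta\to1$, uniformly in $N$ (Theorem \ref{th:neutral}).
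\end{itemize}
In particular, volatility can take the place of money. With the interest and payout rates fixed and $N\to\infty$, the worst-case loss on a single permit vanishes exactly when the squared volatility grows faster than $\log N$.

Auctions of real options with transfers are studied by Board \cite{Board} and Cong \cite{Cong}, and timing decisions without transfers, for one informed agent, by Grenadier \textit{et al.}\ \cite{GMM}. The closest work is on money burning, where an agent's utility is a value minus a wasted payment. Bayesian optima are described in \cite{MM,HR,Condorelli,CK}. Hartline and Roughgarden \cite{HR} showed that the best guaranteed fraction of the first best for one item has order $1/\log N$. Ezra \textit{et al.}\ \cite{ESS} extended this order to several multi-item settings and obtained the exact fraction $2/3$ for two agents. Further approximation results are in \cite{FTTZ,GH,GLT,CLW}, and screening by damaging a good is studied in \cite{Tokarski}.

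Premature investment is not a payment of that kind. The harm done by a deadline depends nonlinearly on the firm's cost, and this is why volatility changes the answer. We borrow from \cite{HR} the idea of proving impossibility with a prior that makes screening useless, which in their case is the exponential law. What we add is one Markov process that solves both sides of the nonlinear problem. Its occupation measure is the optimal law of handicaps, and its lifetime is the least favorable prior.

Section \ref{sec:model} presents the model. Section \ref{sec:optimal} constructs the regulator and proves its optimality. Section \ref{sec:singular} treats simpler regulators, including the four alternatives of \cite{NH} when refusals are final. Section \ref{sec:neutral} deals with risk-neutral firms, and Section \ref{sec:conclusion} discusses limitations.

\section{The model}\label{sec:model}

\subsection{The investment opportunity}

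We use the complete market of \cite{GLL,NH}. Let $\F$ be the filtration of a Brownian motion $W$ under the pricing measure $\Q$. The present value $X$ of the project's cash flows satisfies
\[
dX_t=X_t\big((r-\delta)\,dt+\eta\,dW_t\big),\qquad r,\delta,\eta,X_0>0 .
\]
Let $\beta>1$ be the positive root of $\frac12\eta^2\beta(\beta-1)+(r-\delta)\beta=r$, and put
\[
b:=\beta-1,\qquad \theta:=(b/\beta)^\beta .
\]
The number $\theta$ increases from $0$ to $1/e$ with $\beta$.

The process $M_t:=e^{-rt}(X_t/X_0)^\beta$ is a positive martingale. For $h\ge X_0$ the time $\tau(h):=\inf\{t:X_t\ge h\}$ satisfies $\E^\Q[e^{-r\tau(h)}]=(X_0/h)^\beta$, see \cite{DP}. We set $\tau(\infty)=\infty$. All discounted quantities, including $M_\tau$, are set to zero on $\{\tau=\infty\}$.

For $K>0$ the function $h\mapsto(h-K)(X_0/h)^\beta$ increases up to $h=\beta K/b$ and decreases afterwards. Its maximum is
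\[
V(K):=\frac{\theta}{b}X_0^\beta K^{-b},\qquad V(\infty):=0 .
\]
Hence, for every stopping time $\tau$ and every $K>0$,
\begin{equation}\label{eq:dom}
e^{-r\tau}(X_\tau-K)\le V(K)M_\tau .
\end{equation}

Firm $i\in\{1,\dots,N\}$ has a private sunk cost $K_i\ge X_0$. Without rivals it would invest at $\tau(\beta K_i/b)$ and be worth $v_i:=V(K_i)$. This value lies in $(0,\bar v]$, where $\bar v:=V(X_0)$.

The set of firms that ever invest must belong to a family $\Ic$, which contains the singletons and is closed under taking subsets. Projects in a set of $\Ic$ do not affect each other's cash flows; one may think of sites that share a limited grid capacity. The market is \emph{exclusive} if $\Ic$ contains no set with two firms. Let
\[
\Phi(y):=\max_{S\in\Ic}\sum_{i\in S}y_i,\qquad y\in[0,\infty)^N .
\]
A regulator that knew the costs could obtain the total value $\Phi(v)$. It could not do better, since by \eqref{eq:dom} any feasible investment times $\tau_i$ give at most
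\[
\sum_i v_i\,\E^\Q[M_{\tau_i}]=\lim_{T\to\infty}\E^\Q\Big[M_T\sum_i v_i\ind{\tau_i\le T}\Big]\le\Phi(v).
\]
We call $\Phi(v)$ the \emph{first best}.

\subsection{The leader's problem}

A \emph{permit with deadline} $k\in[X_0,\infty]$ obliges its holder to invest at a stopping time $\tau\le\tau(k)$ of its choice.

\begin{proposition}\label{prop:leader}
Let the holder have cost $K\ge X_0$. If $k<K$, the permit has negative value. If $k\ge K$, it is optimal to invest at the level $\min\{k,\beta K/b\}$, and the permit is worth
\begin{equation}\label{eq:Pi}
\Pi(K,k):=V(K)\,g\Big(\frac{V(k)}{V(K)}\Big),
\end{equation}
where, for $t\in[0,1]$,
\begin{equation}\label{eq:g}
g(t):=\frac1\theta\int_t^1G(z)\,dz,\qquad G(t):=(\beta t^{1/b}-b)^+ .
\end{equation}
\end{proposition}

\begin{proof}
We have $X_\tau\le k$ whenever $\tau$ is finite. If $k<K$, investment takes place with positive probability and always at a loss.

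Let $k\ge K$ and $h=\min\{k,\beta K/b\}$. Then $e^{-r\tau}(X_\tau-K)\le(h-K)(X_0/h)^\beta M_\tau$, so the value is $(h-K)(X_0/h)^\beta$ and is attained at $\tau(h)$. Put $t=V(k)/V(K)=(K/k)^b$. Divided by $V(K)$, the value equals $(b/\theta)(t-t^{\beta/b})$ if $t\ge(b/\beta)^b$, and $1$ otherwise. This is $g(t)$.
\end{proof}

We set $g=0$ on $[1,\infty)$ and $\Pi(K,k)=0$ for $0\le k\le K$. The function $\Pi(K,\cdot)$ is nondecreasing and absolutely continuous. The function $G$ is the distribution function of
\begin{equation}\label{eq:B}
B=(1-U/\beta)^{b},\qquad U\text{ uniform on }[0,1],
\end{equation}
and $g(0)=1$ means that $\E[B]=1-\theta$.

\subsection{The regulator}

\begin{definition}\label{def:regulator}
A \emph{regulator} consists of a lot $\alpha$, which is a random element independent of $W$ and of the costs, and a measurable rule. Given the lot and reported costs $\hat K\in[X_0,\infty)^N$, the rule assigns to each firm an $\F$-stopping time $\tau_i$ and a compliance cost $\ell_i\ge0$, in such a way that $\{i:\tau_i<\infty\}\in\Ic$.
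\end{definition}

The time $\tau_i=\infty$ is a refusal. The amount $\ell_i$ is a present value, and it is wasted. It stands for the efforts to meet non-financial criteria discussed in \cite{NH}. Our regulator takes $\ell_i=0$, but the impossibility results allow such costs.

Given the lot and the reports, a firm with true cost $K$ in position $i$ has the market value
\[
R_i=a_i-Kx_i,\qquad a_i:=\E^\Q[e^{-r\tau_i}X_{\tau_i}]-\ell_i,\qquad x_i:=\E^\Q[e^{-r\tau_i}].
\]
From now on, $\E$ and $\P$ without a superscript refer to lots and costs. As in \cite[Section 5]{NH}, these are the risks that a firm cannot hedge.

\subsection{Reporting strategies}

Suppose the costs are i.i.d.\ with a law $F$ on $[X_0,\infty)$. Write $R_i(K,K')$ for the random market value of firm $i$ when it has cost $K$ and reports $K'$, while the others report truthfully. We assume that these variables are integrable.

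\begin{definition}\label{def:robust}
A regulator is \emph{truthful} for $F$ if, for all $i$ and all $K,K'\ge X_0$,
\[
\E[R_i(K,K)]\ge\max\{0,\E[R_i(K,K')]\}.
\]
It is \emph{robust} for $F$ if, in addition,
\begin{enumerate}
\item[(i)] it names the licensees at the outset: $\{i:x_i>0\}\in\Ic$ for all lots and reports;
\item[(ii)] $\E[\psi(R_i(K,K))]\ge\E[\psi(R_i(K,K'))]$ for all $i,K,K'$ and all bounded nondecreasing $\psi$.
\end{enumerate}
\end{definition}

By the revelation principle, truthful regulators cover the Bayesian equilibria of all voluntary procedures without transfers among risk-neutral firms. This includes races with any tie-breaking rule.

Condition (ii) is ordinal Bayesian incentive compatibility in the sense of \cite{AP}. It says that the regulator need not know the firms' \emph{aversion for confrontation}, as \cite{NH} calls their attitude to the lot and to their rivals. Condition (i) prevents the regulator from evading (ii) by using the market, which can be hedged, as its coin.

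For an exclusive market we define the \emph{efficiency}
\begin{equation}\label{eq:eff}
\Ec_N:=\inf_F\ \sup_{\text{robust for }F}\ \frac{\E\big[\sum_iR_i(K_i,K_i)\big]}{\E[\max_iV(K_i)]}.
\end{equation}
We define $\Ec^0_N$ in the same way, with the supremum taken over all truthful regulators. Thus $\Ec_N\le\Ec_N^0\le1$. In both definitions the regulator is chosen after $F$. Upper bounds on these numbers therefore also apply to regulators that do not know $F$.

\section{Optimal regulation}\label{sec:optimal}

\subsection{Tenders with handicaps}

For $y\in[0,\infty)^N$ put
\[
c_i(y):=\max_{S\in\Ic,\ i\notin S}\ \sum_{j\in S}y_j-\max_{S\in\Ic,\ i\in S}\ \sum_{j\in S\setminus\{i\}}y_j\ \ge0 .
\]
This number does not depend on $y_i$, and
\begin{equation}\label{eq:Phi}
\Phi(y)=\Phi(0,y_{-i})+(y_i-c_i(y))^+ .
\end{equation}
Firm $i$ belongs to every maximizing set if $y_i>c_i(y)$, and to none if $y_i<c_i(y)$. In an exclusive market $c_i(y)=\max_{j\ne i}y_j$. Products of vectors below are coordinatewise.

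The following rule is a weighted second-price auction \cite{Roberts} in which the price is replaced by a deadline.

\begin{definition}\label{def:tender}
The \emph{tender with handicaps} $\alpha\in[0,1]^N$ refuses every firm with $\alpha_i=0$. It computes the scores $y_i=\alpha_iV(\hat K_i)$ and selects among the remaining firms a set of $\Ic$ with the largest total score, breaking ties in a fixed order. A selected firm $i$ receives a permit whose deadline $k_i$ is given by $\alpha_iV(k_i)=c_i(y)$.
\end{definition}

A selected firm has $k_i\ge\hat K_i\ge X_0$. In terms of Definition \ref{def:regulator}, it gets $\tau_i=\tau(\min\{k_i,\beta\hat K_i/b\})$ and $\ell_i=0$. In an exclusive market the rule is simple. Reported costs are inflated by the factors $\alpha_i^{-1/b}$, the lowest inflated cost wins, and the winner must invest by the time $X$ reaches
\[
k_i=\min_{j\ne i}\,(\alpha_i/\alpha_j)^{1/b}\hat K_j .
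\]

\begin{lemma}\label{lem:tender}
For every $\alpha$, reporting the true cost is a dominant strategy. Under truthful reports, firm $i$ is worth
\begin{equation}\label{eq:rho}
\rho_i(\alpha,v):=v_i\,g\Big(\frac{c_i(\alpha v)}{\alpha_iv_i}\Big),
\end{equation}
where $\rho_i:=0$ if $\alpha_iv_i=0$.
\end{lemma}

\begin{proof}
Let $\alpha_i>0$. The level $k_i$ does not depend on the report of firm $i$. So the firm can obtain only the permit with deadline $k_i$, or nothing. A truthful report obtains the permit when $K_i<k_i$ and avoids it when $K_i>k_i$. When $K_i=k_i$ the permit is worth zero. Proposition \ref{prop:leader} gives both claims.
\end{proof}

\subsection{The law of the handicaps}\label{sec:law}

We look for a law of $\alpha$ under which the mean of $\sum_i\rho_i(\alpha,v)$ is proportional to $\Phi(v)$. The idea is to let the handicaps decay at random from $1$ to $0$, at a speed such that $\sum_i\rho_i$ is the mean rate at which the best total score falls.

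We shall use the construction three times. So, in this subsection only, $B$ is \emph{any} random variable with values in $[0,1)$, and $G$ is its distribution function. We put $\theta:=1-\E[B]$ and $g(t):=\theta^{-1}\int_t^1G$ for $t\le1$, with $g=0$ on $[1,\infty)$. We keep the definition \eqref{eq:rho} of $\rho_i$. For $y>0$ and $c\ge0$,
\begin{equation}\label{eq:jump}
\E\big[(y-c)^+-(By-c)^+\big]=\theta\,y\,g(c/y).
\end{equation}
Indeed, both sides vanish if $c\ge y$, and both equal $\int_c^yG(z/y)\,dz$ otherwise.

Let $B_1,B_2,\dots$ be copies of $B$ and let $\xi_1,\xi_2,\dots$ be standard exponential, all independent. Set $T_0=0$ and
\[
T_n:=T_{n-1}+\theta\,\xi_nB_1\cdots B_{n-1},\qquad Z:=\lim_nT_n .
\]
Then $Z>0$ and $\E[Z]=\theta/(1-\E[B])=1$. Define
\[
A_t:=B_1\cdots B_n\quad\text{for }T_n\le t<T_{n+1},\qquad A_t:=0\quad\text{for }t\ge Z .
\]
The process $A$ starts at $1$. At a level $w>0$ it waits an exponential time of mean $\theta w$ and is then multiplied by a copy of $B$. We have $A_t>0$ if and only if $t<Z$. This is a self-similar Markov process \cite{Lamperti}, and its lifetime $Z$ is a perpetuity \cite{Vervaat}. Its clock is auxiliary and has nothing to do with market time.

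Take independent copies $(A^i,Z_i)$ for $i=1,\dots,N$, write $\mathbf A_t=(A^1_t,\dots,A^N_t)$, and put
\begin{equation}\label{eq:A}
m_N:=\E\big[\max_iZ_i\big],\qquad
\A(C):=\frac1{m_N}\int_0^\infty\P(\mathbf A_t\in C)\,dt
\end{equation}
for Borel sets $C\subset[0,1]^N\setminus\{0\}$. Since $\mathbf A_t\ne0$ exactly when $t<\max_iZ_i$, the measure $\A$ is a probability.

\begin{lemma}\label{lem:identity}
For every family $\Ic$ and every $v\in[0,\infty)^N$,
\[
\int\sum_i\rho_i(\alpha,v)\,\A(d\alpha)=\frac{\Phi(v)}{m_N}.
\]
\end{lemma}

\begin{proof}
The function $t\mapsto\Phi(\mathbf A_tv)$ is right-continuous and decreases from $\Phi(v)$ to $0$. Its Stieltjes measure is dominated by $\sum_iv_i(-dA^i_t)$. Each measure $-dA^i$ is carried by the times $T^i_n$, because $B_1^i\cdots B_n^i\to0$ almost surely. Hence $\Phi(v)$ is the sum of the downward jumps of $\Phi(\mathbf A_tv)$ at these times. Each $T^i_n$ with $n\ge1$ has a density, so almost surely two firms never jump together.

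Fix $n\ge1$ and a firm $i$ with $v_i>0$. Condition on the processes of the other firms and on $(\xi^i_l,B^i_l)_{l<n}$. This fixes $T^i_{n-1}$, the level $w=B_1^i\cdots B_{n-1}^i$ and the function $c(t):=c_i(\mathbf A_tv)$. If $w=0$, there is no $n$th jump and $T_n^i=T^i_{n-1}$. Otherwise, by \eqref{eq:Phi}, the $n$th jump of firm $i$ lowers $\Phi$ by
\[
\big(wv_i-c(T^i_n)\big)^+-\big(B^i_nwv_i-c(T^i_n)\big)^+ .
\]
The variable $B_n^i$ is independent of $T_n^i$. By \eqref{eq:jump}, the average of this quantity over $B^i_n$ is $\theta w\,\varphi(T_n^i)$, where $\varphi(t):=v_i\,g\big(c(t)/(wv_i)\big)$.

The waiting time $T_n^i-T^i_{n-1}$ is exponential with mean $\theta w$. Under the same conditioning we thus have
\[
\theta w\,\E[\varphi(T^i_n)]=\int_0^\infty e^{-s/(\theta w)}\varphi(T^i_{n-1}+s)\,ds
=\E\int_{T^i_{n-1}}^{T^i_n}\varphi(t)\,dt .
\]
On the last interval, $\varphi(t)=\rho_i(\mathbf A_t,v)$. All terms are nonnegative, so we may take expectations and sum over $n$ and $i$. This gives
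\[
\Phi(v)=\E\int_0^\infty\sum_i\rho_i(\mathbf A_t,v)\,dt .
\]
The integrand vanishes when $\mathbf A_t=0$, and the claim follows from \eqref{eq:A}.
\end{proof}

The lifetime has a dual property. If the value of a firm is distributed as $Z$, its mean gain given that it passes a threshold is the same for all thresholds.

\begin{lemma}\label{lem:dual}
For every $z\ge0$ we have $\E[Z\,g(z/Z)]=\P(Z>z)$.
\end{lemma}

\begin{proof}
Write $Z=\theta\xi_1+B_1Z'$, where $Z'$ has the law of $Z$ and is independent of $(\xi_1,B_1)$. By \eqref{eq:jump},
\[
\theta\,\E[Zg(z/Z)]=\E[(Z-z)^+]-\E[(B_1Z'-z)^+]
=\E\big[(\theta\xi_1+B_1Z'-z)^+-(B_1Z'-z)^+\big].
\]
For every real $w$ we have $\E[(\theta\xi_1+w)^+]-w^+=\theta\,\P(\theta\xi_1+w>0)$. Apply this conditionally, with $w=B_1Z'-z$.
\end{proof}

\subsection{The least favorable costs}

From now on $B$ is given by \eqref{eq:B} unless we say otherwise, so $Z$ is the variable \eqref{eq:intro}. For $\eps>0$, let $F_\eps$ be the law of the cost $K\ge X_0$ defined by $V(K)=\min\{\eps Z,\bar v\}$.

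\begin{proposition}\label{prop:converse}
In an exclusive market, every regulator that is robust for $F_\eps$ satisfies
\[
\E\Big[\sum_iR_i(K_i,K_i)^+\Big]\le\eps .
\]
\end{proposition}

\begin{proof}
Fix a firm $i$.

\emph{Step 1: every assignment is dominated by a permit.} Let $h:=a_i/x_i$ if $a_i>0$, in which case $x_i>0$, and let $h:=0$ otherwise. For $k>0$ we have $a_i-kx_i>0$ if and only if $h>k$. By H\"older's inequality,
\[
a_i\le\E^\Q[e^{-r\tau_i}X_{\tau_i}]\le X_0\,\E^\Q[M_{\tau_i}]^{1/\beta}x_i^{1-1/\beta}\le X_0\,x_i^{1-1/\beta}.
\]
So $x_i\le(X_0/h)^\beta$ whenever $h>0$. By Proposition \ref{prop:leader}, for every $K\ge X_0$,
\begin{equation}\label{eq:step1}
(a_i-Kx_i)^+=x_i(h-K)^+\le\Pi(K,h).
\end{equation}

\emph{Step 2: the deadline can be made independent of the report.} Let $h_K$ be the random value of $h$ when the firm reports $K$, and put
\[
\pi(K):=\P(R_i(K,K)>0)=\P(h_K>K).
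\]
Apply condition (ii) with $\psi=\mathbf 1_{(0,\infty)}$ to a firm of cost $k$ that considers reporting $K$. This gives
\begin{equation}\label{eq:step2}
\P(h_K>k)\le\pi(k)\qquad\text{for all }K,k\ge X_0 .
\end{equation}
For $k\le K$ it follows that $\pi(K)\le\P(h_K>k)\le\pi(k)$, so $\pi$ is nonincreasing.

Let $U$ be uniform on $(0,1)$ and independent of everything else. Put $k^*:=\sup\{k\ge X_0:\pi(k)>U\}$, with $k^*=X_0$ if the set is empty. Then
\[
\P(k^*>k)\le\pi(k)\le\P(k^*\ge k),\qquad k\ge X_0 .
\]
By \eqref{eq:step1} and \eqref{eq:step2}, for each $K\ge X_0$,
\[
\E[R_i(K,K)^+]\le\int_K^\infty\partial_k\Pi(K,k)\,\P(h_K>k)\,dk
\le\int_K^\infty\partial_k\Pi(K,k)\,\P(k^*\ge k)\,dk=\E[\Pi(K,k^*)].
\]

\emph{Step 3: averaging over the cost.} We claim that
\[
\E[\Pi(K_i,k)]\le\eps\,\P(K_i<k)\qquad\text{for every }k\in[X_0,\infty].
\]
Both sides vanish for $k=X_0$. For $k>X_0$ put $z=V(k)<\bar v$. The function $y\mapsto y\,g(z/y)$ is nondecreasing, so Lemma \ref{lem:dual} gives
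\[
\E[\Pi(K_i,k)]\le\E\Big[\eps Z\,g\Big(\frac z{\eps Z}\Big)\Big]=\eps\,\P(\eps Z>z)=\eps\,\P(K_i<k).
\]
Since $k^*$ is independent of $K_i$, we obtain
\[
\E[R_i(K_i,K_i)^+]\le\eps\,\P(K_i<k^*)\le\eps\,\E[\pi(K_i)]=\eps\,\P(R_i(K_i,K_i)>0).
\]
A firm with a positive value has $x_i>0$, and by condition (i) there is at most one such firm. Summing over $i$ completes the proof.
\end{proof}

\begin{theorem}\label{th:main}
Let $N\ge1$ and $\beta>1$. Let $m_N$ and $\A$ be given by \eqref{eq:B} and \eqref{eq:A}. Consider the regulator that draws $\alpha$ from $\A$, publishes it, and holds the tender with handicaps $\alpha$.
\begin{enumerate}
\item[(a)] For every family $\Ic$, truthful reporting is dominant after every draw and gives each firm a nonnegative value. For every profile of costs in $[X_0,\infty)^N$, the expected total value is exactly $1/m_N$ times the first best.
\item[(b)] This regulator is robust for every $F$. In an exclusive market it is worst-case optimal among robust regulators:
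\[
\Ec_N=\frac1{m_N}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) combines Lemmas \ref{lem:tender} and \ref{lem:identity}.

The tender names the licensees at the outset, and $R_i(K,K)\ge\max\{0,R_i(K,K')\}$ for every draw and all reports of the others. So the regulator is robust, and (a) gives $\Ec_N\ge1/m_N$.

Under $F_\eps$ the expected first best is $\eps\,\E[\min\{\max_iZ_i,\bar v/\eps\}]$. By Proposition \ref{prop:converse},
\[
\Ec_N\le\frac1{\E[\min\{\max_iZ_i,\bar v/\eps\}]},
\]
and the right side tends to $1/m_N$ as $\eps\downarrow0$.
\end{proof}

\begin{remark}
Condition (ii) was used only through \eqref{eq:step2}, which says that lying does not raise the probability of a gain. Suppose instead that firms may turn down an assignment of negative value, and that they have the exponential utility of \cite{NH} with risk aversion $\gamma$. Then $\E[1-e^{-\gamma R^+}]\to\P(R>0)$ as $\gamma\to\infty$. So the bound $1/m_N$ holds for every regulator that satisfies (i) and under which truthful reporting is an equilibrium for an unbounded set of values of $\gamma$.
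\end{remark}

\section{Singular cases}\label{sec:singular}

We now compare Theorem \ref{th:main} with simpler regulators. The \emph{guarantee} of a regulator is the infimum, over all cost profiles, of its expected total value divided by the first best.

\subsection{Regulation without a lot}

In \cite{Grenadier,NH}, randomness stands for criteria that the model leaves out. Here it is needed for its own sake.

\begin{proposition}
Let the market be exclusive and $N\ge2$. Suppose that a regulator uses no lot and names the licensee at the outset, and that truthful reporting is dominant and gives nonnegative values. Then its guarantee is zero.
\end{proposition}

\begin{proof}
Give all rivals of firm $1$ a common cost, with option value $w$. The truthful value $J(K)$ of firm $1$ is a maximum of affine functions with slopes in $[-1,0]$, hence continuous. It vanishes whenever $x_1=0$. Let $k$ be the infimum of the costs at which $x_1=0$. For $K<k$ firm $1$ is the licensee, and the total value is $J(K)$.

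If $k=\infty$, then $J(K)\le V(K)\to0$ as $K\to\infty$. If $X_0<k<\infty$, then $J(K)\to J(k)=0$ as $K\uparrow k$. In both cases the first best stays at least $w$, so the guarantee is zero. If $k=X_0$, the total value at $K=X_0$ is at most $w$ while the first best is $\bar v$. Since $w$ can be arbitrarily small, the claim follows.
\end{proof}

\subsection{Acceptance or refusal}

The four alternatives of \cite{NH} are the four subsets of two firms. Their analogue here is a handicap vector in $\{0,1\}^N$, which we identify with the set $S$ of admitted firms. Unlike in \cite{NH}, the draw is announced at the start and refusal is final.

In an exclusive market, the tender then lets the cheapest admitted firm invest at its monopoly threshold or at the break-even level of the next cheapest, whichever comes first. This is the usual outcome of a preemption race among firms that know each other's costs. Let $H_N=1+\frac12+\dots+\frac1N$.

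\begin{proposition}\label{prop:harmonic}
In an exclusive market, the best guarantee of a tender with random handicaps in $\{0,1\}^N$ is $1/H_N$, for every $\beta$. It is attained by the law
\[
q^*(S)=\frac{(|S|-1)!\,(N-|S|)!}{N!\,H_N},\qquad S\neq\emptyset .
\]
\end{proposition}

\begin{proof}
Apply Section \ref{sec:law} with $B=0$. The function $g$ becomes $1-t$, the lifetimes are standard exponential, and their expected maximum is $H_N$. The law \eqref{eq:A} becomes
\[
\frac1{H_N}\int_0^\infty e^{-|S|t}(1-e^{-t})^{N-|S|}dt=q^*(S).
\]
The function $g$ of \eqref{eq:g} is concave on $[0,1]$ with $g(0)=1$ and $g(1)=0$, so $g(t)\ge1-t$. By Lemmas \ref{lem:tender} and \ref{lem:identity}, $q^*$ guarantees $1/H_N$.

Now let $q$ be any law and $T$ a nonempty set of firms. Give the firms of $T$ a common cost and let all other costs tend to infinity. The ratio of the total value to the first best tends to $q\{S:|S\cap T|=1\}$. Lemma \ref{lem:identity} with $B=0$ and $v=\mathbf 1_S$ shows that $q^*\{T:|S\cap T|=1\}=1/H_N$ for every nonempty $S$. Averaging over $T$ with the law $q^*$, we find a set $T$ for which the limit is at most $1/H_N$.
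\end{proof}

For $B=0$, Lemma \ref{lem:identity} is classical. It says that Shapley values add up to the worth of the grand coalition, and the numbers $H_Nq^*(S)$ are the coefficients of the potential of Hart and Mas-Colell \cite{HM}. For $N=2$ one recovers the money-burning fraction $2/3$ of \cite{ESS}. By Corollary \ref{cor:asym} below, graded handicaps improve on $1/H_N$ by a factor that tends to $1/\theta>e$ as $N\to\infty$.

\subsection{The duopoly with a follower}

In \cite{NH} a second firm may enter, after which each firm sells the quantity $D_2>0$ instead of $D_1$. Let $d:=D_1/D_2$, so that a duopolist's cash flows are worth $X/d$. We assume $d\ge2$. Entry then does not raise industry revenue, and the first best is $\max\{v_1,v_2\}$.

With probabilities $(q_0,q_1,q_2,q_S)$ the regulator admits nobody, firm $1$, firm $2$ or both. The draw is public and final, and the firms know each other's costs. A follower $j$ enters at the level $d\beta K_j/b$. Its value at time zero is $f_j=d^{-\beta}v_j$, and its entry costs the leader $\beta(d-1)f_j$. Leading at a lower level $h\ge X_0$ is therefore worth
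\[
L_i(h)=(h-K_i)(X_0/h)^\beta-\beta(d-1)f_j .
\]

Label the firms so that $K_1\le K_2$. When both are admitted, we take the standard equilibrium outcome \cite{PK,Steg}: firm $1$ leads at $\beta K_1/b$ or at the first level where $L_2=f_2$, whichever is lower.

\begin{proposition}
Let $d\ge2$ and $\omega:=2d^{-\beta}$. With the outcome just described, the best guarantee is $(2-\omega)/(3-2\omega)$. It is attained only by
\[
q_0=0,\qquad q_1=q_2=\frac{1-\omega}{3-2\omega},\qquad q_S=\frac1{3-2\omega}.
\]
\end{proposition}

\begin{proof}
Let both firms be admitted, and let $h\le\beta K_1/b$ be the level at which firm $1$ leads. If $L_2(h)=f_2$, then $f_1\ge f_2$ and the convexity of $V$ give
\[
L_1(h)\ge f_2+(K_2-K_1)(X_0/h)^\beta\ge f_2-(K_2-K_1)V'(K_1)\ge f_2+v_1-v_2 .
\]
If $h=\beta K_1/b$, the inequality $\beta(d-1)\le d^\beta-1$ gives the same bound. So the total value of the race is at least $v_1-(1-\omega)v_2$. Under the stated law the terms in $v_2$ cancel, and the expected total is at least $v_1(2-\omega)/(3-2\omega)$.

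Conversely, letting one cost tend to infinity bounds any guarantee by $q_1+q_S$ and by $q_2+q_S$. With equal costs, $L_2$ reaches $f_2$ before the monopoly threshold, so the race yields $2f_2=\omega v_2$. This gives a third bound, $q_1+q_2+\omega q_S$. The average of the three bounds, with positive weights proportional to $(1-\omega,1-\omega,1)$, is $(1-q_0)(2-\omega)/(3-2\omega)$. An optimal law thus has $q_0=0$ and makes the three bounds equal, which determines it.
\end{proof}

The numerical example of \cite{NH} has $\beta\approx1.71$ and $d=1/0.35$. There $(q_1,q_2,q_S)\approx(0.286,0.286,0.428)$, and the guarantee is about $0.71$.

\section{Neutrality toward confrontation}\label{sec:neutral}

If firms are known to be risk-neutral, the regulator can trade their chance of winning against their deadline. It can also let the identity of the licensee depend on the market. We show that this changes the worst case little. Throughout this section the market is exclusive.

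\subsection{A bound for all truthful regulators}

Let $\mu_N(s)$ be the expected maximum of $N$ independent Gamma variables of shape $s$ and scale $1$.

\begin{proposition}\label{prop:neutral}
Let $\kappa\in(0,1)$ and $s=1/(b(1-\kappa))$. Then
\[
\frac1{\Ec^0_N}\ge\frac{\kappa^b}{s}\,\mu_N(s+1).
\]
In particular, $\kappa=b/\beta$ gives $1/\Ec_N^0\ge\theta\,\mu_N(1+\beta/b)$.
\end{proposition}

\begin{proof}
Let the values $V(K_i)$ have a density $f(v)$ proportional to $v^se^{-v/\eps}$ on $(0,\bar v]$, and take a truthful regulator. Put $p_i:=\E^\Q[M_{\tau_i}]$. At most one $\tau_i$ is finite, so
\[
\sum_ip_i=\E^\Q[M_{\min_i\tau_i}]\le1 .
\]
By \eqref{eq:dom}, $a_i-kx_i\le V(k)p_i$ for all $k>0$.

Fix $i$. Let $\bar a(K)$, $\bar x(K)$ and $\bar p(K)$ be the means of $a_i$, $x_i$ and $p_i$ when the firm reports $K$, and let $J(K)=\bar a(K)-K\bar x(K)$. We use the envelope argument of \cite{Myerson}. Truthfulness gives $J(K)=\max_{K'}\{\bar a(K')-K\bar x(K')\}$. So $J$ is convex and Lipschitz, and $J'=-\bar x$ almost everywhere. Also $0\le J\le V$.

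Write $J(K)=u(v)$ with $v=V(K)$. Then $u$ is nondecreasing and locally Lipschitz on $(0,\bar v]$, and $K\bar x(K)=bv\,u'(v)$ almost everywhere. Taking $k=\kappa K$ above gives $J(K)+(1-\kappa)K\bar x(K)\le\kappa^{-b}v\,\bar p(K)$, that is,
\[
\bar p(K)\ge\frac{\kappa^b}{s}\Big(\frac{s\,u(v)}{v}+u'(v)\Big).
\]
We have $f'=(s/v-1/\eps)f$, and $uf$ vanishes at $0$. Integration by parts yields
\[
\int_0^{\bar v}\Big(\frac{su}{v}+u'\Big)f\,dv=u(\bar v)f(\bar v)+\frac1\eps\int_0^{\bar v}uf\,dv\ge\frac1\eps\,\E[J(K_i)].
\]
Summing over $i$, the expected total value is at most $\eps s\kappa^{-b}$.

Finally, $V(K_i)/\eps$ is a Gamma variable of shape $s+1$ conditioned to be at most $\bar v/\eps$. So $\E[\max_iV(K_i)]/\eps\to\mu_N(s+1)$ as $\eps\downarrow0$, and the claim follows.
\end{proof}

To compare this bound with $m_N$, put
\[
\chi:=\theta\Big(1+\frac\beta b\Big)=\Big(\frac b{b+1}\Big)^b\,\frac{2b+1}{b+1}.
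\]
The derivative of $\log\chi$ with respect to $b$ is $2/(2b+1)-\log(1+1/b)<0$. So $\chi$ decreases from $1$ to $2/e$ as $\beta$ goes from $1$ to $\infty$.

\begin{lemma}\label{lem:compare}
We have $m_N\le\theta\,\mu_N(1/\theta)$.
\end{lemma}

\begin{proof}
Let $s=1/\theta-1$, and let $\tilde B$ have the distribution function $t^s$ on $[0,1]$. Then $\E[\tilde B]=1-\theta$. We mark with a tilde the objects that Section \ref{sec:law} builds from $\tilde B$.

The product of $\tilde B$ and an independent Gamma variable of shape $s+1$ is Gamma of shape $s$. So the Gamma law of shape $s+1$ is invariant under the random map $z\mapsto\xi+\tilde Bz$. Iterating the map shows that $\tilde Z/\theta$ has this law. Hence $\tilde m_N=\theta\mu_N(1/\theta)$.

Next we show that $g\ge\tilde g$. The inequality $\chi<1$ is equivalent to $bs>\beta$. So $y\mapsto y^{bs}-(\beta y-b)$ is convex on $[0,1]$. It is positive at $0$ and zero at $1$. Putting $y=t^{1/b}$, we see that $t^s-G(t)$ is nonnegative up to some point of $[0,1]$ and nonpositive afterwards. Its integral over $[0,1]$ is zero. Therefore $\int_t^1G(z)\,dz\ge\int_t^1z^s\,dz$ for all $t$, which is the claim.

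Now let $\alpha$ have the law $\tilde\A$ and be independent of $Z_1,\dots,Z_N$, and let $c_i=\max_{j\ne i}\alpha_jZ_j$. Apply Lemma \ref{lem:identity} for $\tilde B$ with $v=(Z_1,\dots,Z_N)$. Then use $\tilde g\le g$, and Lemma \ref{lem:dual} conditionally on $(\alpha,c_i)$. This gives
\[
\frac{m_N}{\tilde m_N}=\sum_i\E\Big[\ind{\alpha_i>0}Z_i\,\tilde g\Big(\frac{c_i}{\alpha_iZ_i}\Big)\Big]
\le\sum_i\P(\alpha_iZ_i>c_i)\le1 .\qedhere
\]
\end{proof}

We also need some standard facts about Gamma variables.

\begin{lemma}\label{lem:gamma}
The function $s\mapsto\mu_N(s)/s$ is nonincreasing, and for $s\ge1$,
\[
s-1+H_N\le\mu_N(s)\le s+\sqrt{2s\log N}+\log N .
\]
\end{lemma}

\begin{proof}
For $s<s'$, a Gamma variable of shape $s$ is the product of one of shape $s'$ and an independent Beta variable of mean $s/s'$. Jensen's inequality gives $\mu_N(s)\ge(s/s')\mu_N(s')$.

For the lower bound, write each variable as a standard exponential plus an independent Gamma variable of shape $s-1$, and select the index with the largest exponential part.

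For the upper bound we follow \cite[Chapter 2]{BLM}. For $\lambda\in(0,1)$, the logarithmic moment generating function of the centered variable is
\[
-s\big(\lambda+\log(1-\lambda)\big)\le\frac{s\lambda^2}{2(1-\lambda)}.
\]
With $w=\lambda/(1-\lambda)$, Jensen's inequality gives $\mu_N(s)-s\le(1+1/w)\log N+sw/2$. It remains to minimize over $w>0$.
\end{proof}

\begin{theorem}\label{th:neutral}
In an exclusive market, for all $N\ge1$ and $\beta>1$,
\begin{equation}\label{eq:ratio}
1\le m_N\Ec_N^0\le\frac1\chi<\frac e2
\end{equation}
and
\begin{equation}\label{eq:explicit}
\chi+\theta(H_N-1)\le\frac1{\Ec^0_N}\le m_N\le1+\sqrt{2\theta\log N}+\theta\log N .
\end{equation}
Moreover $m_N\Ec_N^0\to1$ as $\beta\downarrow1$, uniformly in $N$, and as $N\to\infty$, uniformly in $\beta$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:neutral}, Theorem \ref{th:main} and Lemma \ref{lem:compare} give
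\begin{equation}\label{eq:sandwich}
\theta\,\mu_N(\chi/\theta)\le\frac1{\Ec^0_N}\le m_N\le\theta\,\mu_N(1/\theta).
\end{equation}
By Lemma \ref{lem:gamma}, the first term is at least $\chi$ times the last. This proves \eqref{eq:ratio} and the limit as $\beta\downarrow1$. The same lemma turns \eqref{eq:sandwich} into \eqref{eq:explicit}.

For the last claim, fix $\beta_0>1$. For $\beta\le\beta_0$, we have $m_N\Ec_N^0\le1/\chi(\beta_0)$. For $\beta\ge\beta_0$, the number $L=\theta\log N$ tends to infinity with $N$, uniformly in $\beta$. The left side of \eqref{eq:explicit} is at least $L$, so
\[
m_N\Ec^0_N\le\frac{1+\sqrt{2L}+L}{L}\longrightarrow1 .
\]
Letting $\beta_0\downarrow1$ completes the proof.
\end{proof}

\subsection{Influence of $\beta$ and $N$ on efficiency}

\begin{corollary}\label{cor:asym}
In an exclusive market, let $\Ec$ denote either $\Ec_N$ or $\Ec_N^0$.
\begin{enumerate}
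\item[(a)] For fixed $\beta$ and $N\to\infty$,
\[
\Ec\sim\Big(\frac{\beta}{\beta-1}\Big)^{\beta}\frac1{\log N}.
\]
\item[(b)] If $N\to\infty$ and $\beta$ varies with $N$, then $\Ec\to1$ if and only if $(\beta-1)\log N\to0$.
\item[(c)] For fixed $N\ge2$ and $\beta\downarrow1$, we have $1-\Ec\sim\nu_N\sqrt{\beta-1}$, where $\nu_N$ is the expected maximum of $N$ independent standard normal variables.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{eq:explicit}.

For (b), note that $\theta\le b$ always, and that $\theta\sim b$ as $b\to0$. If $b\log N\to0$, the upper bound in \eqref{eq:explicit} tends to $1$. Conversely, if $\Ec\to1$, then $\chi+\theta(H_N-1)\le1+o(1)$. This forces $\theta\to0$, hence $b\to0$ and $\chi\to1$, and then $\theta\log N\to0$.

For (c), the central limit theorem gives $\mu_N(s)=s+(\nu_N+o(1))\sqrt s$ as $s\to\infty$. Expectations converge because the normalized variables are bounded in $L^2$. Since $1-\chi=O(b\log(1/b))=o(\sqrt b)$, both ends of \eqref{eq:sandwich} equal $1+(\nu_N+o(1))\sqrt b$.
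\end{proof}

The constant $\theta$ has a direct meaning. It is the price, on the day the project breaks even, of one unit paid on the day a monopolist would invest. When it is small, a firm with a slight cost advantage has a large advantage in option value, and the regulator can separate firms cheaply.

The equation for $\beta$ can be written $b=\delta/(\eta^2/2+r/\beta)$. So for fixed $r$ and $\delta$, the condition in (b) reads $\eta^2/\log N\to\infty$.

As an example, take two firms, an exclusive market and the value $\beta\approx1.71$ of \cite{NH}. We have $\mu_2(s)=s+\Gamma(s+\frac12)/(\sqrt\pi\,\Gamma(s))$. Lemma \ref{lem:compare} and Proposition \ref{prop:neutral} with $\kappa=0.8$ then give
\[
0.79\le\Ec_2\le\Ec_2^0\le0.86 .
\]
By comparison, a free race guarantees $0$, a fair coin that awards the market guarantees $1/2$, and the best random admission to the race guarantees $2/3$.

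\section{Criticism and extensions}\label{sec:conclusion}

A random bias of the regulator, introduced in \cite{NH} as a description of practice, turns out to be an optimal policy in the worst-case sense of Theorem \ref{th:main}. The policy needs no knowledge of the cost distribution and uses no market parameter other than $\beta$. Three limitations should be kept in mind.

First, exact optimality is proved for one permit and among robust regulators. For risk-neutral firms we have located $\Ec_N^0$ within the factor $1/\chi$ and determined it asymptotically, but we have not computed it for finite $N$. For several permits, the fraction $1/m_N$ is attained but need not be the best for a particular family $\Ic$. A regulator that knows a favorable law of costs can also do better than the worst case.

Second, the objective is the value of the firms. Consumers may gain from early investment, and counting their surplus would make preemption less harmful. Entry by a follower was treated only for two firms and for regulators that accept or refuse.

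Third, the regulator must commit. Once the tender is over, both it and the winner would prefer to lift the deadline. The proof of Proposition \ref{prop:converse} shows that deadlines are what separates the firms. How much can be saved when permits may be renegotiated is therefore a natural next question.

\begin{thebibliography}{99}

\bibitem{AP} C. d'Aspremont and B. Peleg, Ordinal Bayesian incentive compatible representations of committees, \emph{Social Choice and Welfare} \textbf{5} (1988).

\bibitem{Barzel} Y. Barzel, Optimal timing of innovations, \emph{Review of Economics and Statistics} \textbf{50} (1968).

\bibitem{Board} S. Board, Selling options, \emph{Journal of Economic Theory} \textbf{136} (2007).

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CLW} Y. Cai, Y. Li and J. Wu, Artificial currency and separate selling: a constant approximation for consumer surplus, arXiv:2611.14509 (2026).

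\bibitem{CK} S. Chakravarty and T. Kaplan, Optimal allocation without transfer payments, \emph{Games and Economic Behavior} \textbf{77} (2013).

\bibitem{CO} S. Christensen and F. Oli\'u, Symmetric multiplayer preemption games for diffusions with absolutely continuous and singular stopping, arXiv:2612.01589 (2026).

\bibitem{Condorelli} D. Condorelli, What money can't buy: efficient mechanism design with costly signals, \emph{Games and Economic Behavior} \textbf{75} (2012).

\bibitem{Cong} L. W. Cong, Timing of auctions of real options, \emph{Management Science} \textbf{66} (2020).

\bibitem{DP} A. Dixit and R. Pindyck, \emph{Investment under Uncertainty}, Princeton University Press, 1994.

\bibitem{ESS} T. Ezra, D. Schoepflin and A. Shaulker, Optimal mechanisms for consumer surplus maximization, arXiv:2402.16972 (2024).

\bibitem{FTTZ} D. Fotakis, D. Tsipras, C. Tzamos and E. Zampetakis, Efficient money burning in general domains, \emph{Theory of Computing Systems} \textbf{59} (2016).

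\bibitem{FT} D. Fudenberg and J. Tirole, Preemption and rent equalization in the adoption of new technology, \emph{Review of Economic Studies} \textbf{52} (1985).

\bibitem{GH} A. Ganesh and J. Hartline, Combinatorial pen testing (or consumer surplus of deferred-acceptance auctions), \emph{Proceedings of ITCS}, 2025.

\bibitem{GLT} K. Goldner, T. Lundy and T. Tsilivis, A constant-factor approximation to multidimensional consumer utility, arXiv:2610.10516 (2026).

\bibitem{GLL} M. Grasselli, V. Lecl\`ere and M. Ludkovski, Priority option: the value of being a leader, \emph{International Journal of Theoretical and Applied Finance} \textbf{16} (2013).

\bibitem{Grenadier} S. Grenadier, The strategic exercise of options: development cascades and overbuilding in real estate markets, \emph{Journal of Finance} \textbf{51} (1996).

\bibitem{GMM} S. Grenadier, A. Malenko and N. Malenko, Timing decisions in organizations: communication and authority in a dynamic environment, \emph{American Economic Review} \textbf{106} (2016).

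\bibitem{HM} S. Hart and A. Mas-Colell, Potential, value, and consistency, \emph{Econometrica} \textbf{57} (1989).

\bibitem{HR} J. Hartline and T. Roughgarden, Optimal mechanism design and money burning, \emph{Proceedings of STOC}, 2008; arXiv:0804.2097.

\bibitem{LP} B. Lambrecht and W. Perraudin, Real options and preemption under incomplete information, \emph{Journal of Economic Dynamics and Control} \textbf{27} (2003).

\bibitem{Lamperti} J. Lamperti, Semi-stable Markov processes I, \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} \textbf{22} (1972).

\bibitem{MM} R. P. McAfee and J. McMillan, Bidding rings, \emph{American Economic Review} \textbf{82} (1992).

\bibitem{Myerson} R. Myerson, Optimal auction design, \emph{Mathematics of Operations Research} \textbf{6} (1981).

\bibitem{NH} A. Nguyen Huu, Investment under uncertainty, competition and regulation, arXiv:1309.1844 (2013).

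\bibitem{PK} G. Pawlina and P. Kort, Real options in an asymmetric duopoly: who benefits from your competitive disadvantage?, \emph{Journal of Economics and Management Strategy} \textbf{15} (2006).

\bibitem{RS} F. Riedel and J.-H. Steg, Subgame-perfect equilibria in stochastic timing games, \emph{Journal of Mathematical Economics} \textbf{72} (2017).

\bibitem{Roberts} K. Roberts, The characterization of implementable choice rules, in \emph{Aggregation and Revelation of Preferences} (J.-J. Laffont, ed.), North-Holland, 1979.

\bibitem{Smets} F. Smets, \emph{Essays on Foreign Direct Investment}, PhD thesis, Yale University, 1993.

\bibitem{Steg} J.-H. Steg, Preemptive investment under uncertainty, \emph{Games and Economic Behavior} \textbf{110} (2018).

\bibitem{Tokarski} F. Tokarski, Screening with tolls and damages, arXiv:2508.04456 (2025).

\bibitem{Vervaat} W. Vervaat, On a stochastic difference equation and a representation of non-negative infinitely divisible random variables, \emph{Advances in Applied Probability} \textbf{11} (1979).

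\end{thebibliography}

\end{document}
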